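\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cod}{\operatorname{cod}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The least singularity needed by a diffusion model\\ under the submanifold assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how singular the drift of a diffusion model must be in order to generate data on a submanifold. The exact score blows up like $1/t$, but many other drifts generate the same distribution. We consider all noise predictors bounded near $t=0$ by a given function $M(t)$. If $\int_0 M^{2k-1}e^{-2M^2}dt/t$ diverges, none of them puts any mass on a submanifold of codimension $k$. If it converges, they generate every density on the submanifold to arbitrary accuracy in total variation. The critical size of the score is therefore $\sqrt{\log\log(1/t)/(2t)}$. The minimizer of the score matching loss obeys a different test and needs a bound larger by the factor $\sqrt2$. Under a large constant bound, we find the limit law of the distance from its samples to the submanifold, which is not that of a Gaussian blur. Finally, bounded noise predictors generate locally exactly the doubling measures, and the supremum of the codimensions attainable with a bound $M$ is $M^2$.
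\end{abstract}

\section{Introduction}

A generative model turns samples of a simple distribution into samples of a data distribution $p_{data}$. Diffusion models \cite{DDPM,SGM} do this by solving a stochastic differential equation (SDE) backward from time $T$ to time $0$, with a drift represented by a neural network. Data are often believed to lie on a submanifold $\Omega\subset\R^d$. The SDE injects noise in every direction until the last instant, so its drift must become singular if the samples are to land on $\Omega$.

Lu, Wang and Bal \cite{LWB} described this singularity for the exact score. At a point $X\notin\Omega$ with a unique nearest point $y_X\in\Omega$, the score is asymptotic to $(X-y_X)/t$. The training targets of both the score-based generative model (SGM) and the denoising diffusion probabilistic model (DDPM) are thus unbounded. They argued heuristically that a bounded network pollutes the data with Gaussian noise. To avoid this, they built the factor $1/t$ into their conditional expectation model (CEM).

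However, the output distribution does not determine the drift. A network that is far from the score may still generate the right distribution. So the blow-up of the score leaves open how much singularity a sampler needs, and what it generates when it has less. We answer both questions for the continuous-time sampler, without early stopping.

\head{Main Contributions of this work:} (1) We give a necessary and sufficient condition on the size of a network for it to be able to generate data on a submanifold (Theorem \ref{thm:test}). The DDPM parameterization falls short by a factor of order $\sqrt{\log\log(1/t)}$. (2) We give the corresponding condition for the network selected by score matching, and the asymptotic law of its pollution (Theorem \ref{thm:trained}). This confirms that a bounded noise predictor always pollutes, and shows that the pollution is not Gaussian. (3) We characterize the distributions that bounded noise predictors generate (Theorem \ref{thm:doubling}) and find the sharp bound on their Hausdorff codimension (Theorem \ref{thm:dim}).

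\head{Discussion of Related Work.}
The closest work besides \cite{LWB} is that of Pidstrigach \cite{Pid}. He observed through Girsanov's theorem that a drift which generates singular data must explode, and showed that the exact score has mean size at least of order $t^{-1/2}$. That argument does not exclude drifts of size $t^{-1/2}$, which are the ones DDPM provides. Finer expansions of the exact score appear in \cite{BD}. Wasserstein convergence and support recovery for approximate scores are proved in \cite{DB,AINR}. These works study the score and its perturbations, whereas our lower bounds hold for every drift of a given size.

Several of our tools are classical. Integral tests at the iterated logarithm scale go back to Kolmogorov and Erd\H os \cite{Erdos}, and were derived from diffusions by Motoo \cite{Motoo}. Our escape rates are of Kramers type \cite{Kramers}, and exponential exit laws are familiar from small-noise problems \cite{Day}. Pulling radially at full strength is the classical optimal bounded control \cite{IW}. We also use mixtures of bridges \cite{Pel} and the freezing argument of \cite{FP}. Theorem \ref{thm:doubling} is modeled on the theory of elliptic and caloric measures for rough diffusion coefficients \cite{CFK,SY}. Concentration by controlling the variance, rather than the drift, is studied in \cite{GPZ}.

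\section{Background}

\subsection{SGM, DDPM and CEM}
We use the conventions of \cite{LWB}. The forward process is $dX_t=-\frac12X_t\,dt+dW_t$ with $X_0\sim p_{data}$. Thus $X_t=e^{-t/2}X_0+\sqrt{1-e^{-t}}\,N$, where $N$ always denotes a standard normal vector. Let $p_t$ be the density of $X_t$. The targets of SGM, DDPM and CEM are
\[
S=-\nabla\log p_t,\qquad
\epsilon=\sqrt{1-e^{-t}}\,S=E[N\mid X_t=\cdot\,],\qquad
f=E[X_0\mid X_t=\cdot\,].
\]
Each determines the others, so we write every model in terms of its noise predictor $\epsilon_\theta$. Fix $T\ge1$. The sampler starts from $\widetilde X_T\sim\cN(0,I_d)$ and solves, backward in time,
\begin{equation}\label{eq:sampler}
d\widetilde X_t=-\Big(\frac12\widetilde X_t-\frac{\epsilon_\theta(\widetilde X_t,t)}{\sqrt{1-e^{-t}}}\Big)dt+d\widetilde W_t .
\end{equation}

\subsection{Training and sampling with a bounded network}
A \emph{network bounded by $M$} is any Borel function with $|\epsilon_\theta(x,t)|\le M(t)$, in the Euclidean norm. No architecture is prescribed. By Girsanov's theorem, \eqref{eq:sampler} then has a weak solution on $(0,T]$, unique in law. Bounded outputs in SGM, DDPM and CEM correspond, on bounded sets, to $M(t)$ of order $t^{1/2}$, $1$ and $t^{-1/2}$.

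At each time the score matching loss is
\[
E|N-\epsilon_\theta(X_t,t)|^2=E|N-\epsilon(X_t,t)|^2+E|(\epsilon-\epsilon_\theta)(X_t,t)|^2 .
\]
Its minimizer among networks bounded by $M$ is unique up to null sets and equals
\begin{equation}\label{eq:clip}
\epsilon^M=\epsilon\,\min\{1,\,M(t)/|\epsilon|\}.
\end{equation}
We call $\epsilon^M$ the \emph{trained network}.

\section{A mathematical perspective on bounded diffusion models}

\subsection{A common time framework}
Put $\tau=-\log(e^t-1)$, $\sigma_\tau=e^{-\tau/2}$ and $Z_\tau=e^{t/2}\widetilde X_t$. As $t$ decreases from $T$ to $0$, the time $\tau$ increases from some $\tau_T<0$ to $\infty$, and $|d\tau|$ is comparable to $|dt|/t$. With a new Brownian motion $W$ in a filtration $(\cF_\tau)$, equation \eqref{eq:sampler} becomes
\begin{equation}\label{eq:Z}
dZ_\tau=\sigma_\tau(-\epsilon_\tau\,d\tau+dW_\tau),\qquad Z_{\tau_T}\sim\cN(0,e^TI_d),
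\end{equation}
where $\epsilon_\tau=\epsilon_\theta(\widetilde X_t,t)$. In these variables the forward process is $X_0+\sigma_\tau N$, and the exact target is $(Z_\tau-f)/\sigma_\tau$. We write $M_\tau=M(t)$.

\head{(H1) Growth Assumption.} The function $M:(0,T]\to(0,\infty)$ is nonincreasing, and $t^aM(t)$ is nondecreasing for some $a\in(0,\frac12)$.

\medskip
It follows that $M_\tau\le M_{\tau+s}\le e^{as}M_\tau$ for $s\ge0$. Hence $\sigma_\tau M_\tau$ decays exponentially and the output $\widetilde X_0=Z_\infty$ exists. Let $\cP(M)$ be the set of output laws of networks bounded by $M$.

Memory and extra randomness do not enlarge this set. Suppose that $\epsilon_\tau$ in \eqref{eq:Z} is any progressively measurable process with $|\epsilon_\tau|\le M_\tau$. The mimicking theorem (\cite{Gy}, \cite[Corollary 3.7]{BS}) states that the equation with $E[\epsilon_\tau\mid Z_\tau=z]$ in place of $\epsilon_\tau$ has a weak solution with the same one-time marginals. This conditional expectation is a network bounded by $M$, so the law of $Z_\infty$ lies in $\cP(M)$. We use such processes freely in our constructions. In particular, $\cP(M)$ is convex.

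\subsection{Singularity required of the network}

\noindent\textbf{(H2) Submanifold Assumption.} The set $\Omega\subset\R^d$ is an embedded $C^3$ submanifold of dimension $n$ and codimension $k=d-n\ge1$. The law $p_{data}$ has a density with respect to the volume measure of $\Omega$.

\begin{theorem}[Necessary and sufficient singularity]\label{thm:test}
Assume (H1) and (H2), and set
\[
I_k(M)=\int_0^T M(t)^{2k-1}e^{-2M(t)^2}\,\frac{dt}t .
\]
\begin{enumerate}
\item[(a)] If $I_k(M)=\infty$, then $\hat p(\Omega)=0$ for every $\hat p\in\cP(M)$.
\item[(b)] If $I_k(M)<\infty$, then for every $\delta>0$ there are a constant $K$ and a law $\hat p\in\cP(\max\{M,K\})$ with $\TV(\hat p,p_{data})\le\delta$.
\item[(c)] If $I_d(M)<\infty$, the conclusion of (b) holds for every probability measure $p_{data}$ on $\R^d$, without (H2).
\end{enumerate}
\end{theorem}

All proofs are given in Section \ref{sec:proofs}. Replacing $M$ by $\max\{M,K\}$ does not affect the convergence of $I_k$. So among networks that are bounded away from $t=0$ and obey the bound $M(t)$ near $t=0$, the infimum of the total variation error is either $1$ or $0$. The transition occurs at $M(t)^2\sim\frac12\log\log(1/t)$.

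\begin{remark}
A convergent path is bounded, so we may set the network to zero outside a large ball before applying (a). Thus if $\epsilon_\theta$ is bounded on bounded subsets of $\R^d\times(0,T]$, the sampler has probability zero of converging to a point of $\Omega$. This covers every SGM or DDPM network that is continuous up to $t=0$.
\end{remark}

\subsection{The trained network and its pollution}

\begin{theorem}[Pollution by the trained network]\label{thm:trained}
Assume (H1) and (H2), with $\Omega$ compact and without boundary, and with a continuous positive density. Let $\widetilde X_0$ be the output of $\epsilon^M$.
\begin{enumerate}
\item[(a)] $P(\widetilde X_0\in\Omega)>0$ if and only if $\displaystyle\int_0^TM(t)^{k-1}e^{-M(t)^2}\,\frac{dt}t<\infty$.
\item[(b)] Let $M$ be constant. As $M\to\infty$,
\[
\gamma_k(M)\log\frac1{\dist(\widetilde X_0,\Omega)}\ \longrightarrow\ \mathrm{Exp}(1)\quad\text{in law},
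\qquad\text{where}\quad
\gamma_k(M)=\frac{(\sqrt2M)^{k-1}e^{-M^2}}{\sqrt\pi\,\Gamma(k/2)} .
\]
\end{enumerate}
\end{theorem}

A Gaussian blur has one length scale, so the logarithm of the distance to $\Omega$ fluctuates by $O(1)$. In (b) it is spread over an interval of length about $1/\gamma_k(M)$, and the typical distance is doubly exponentially small in $M^2$.

Although training loses a constant factor, it attains the optimal order of growth for all compactly supported data. This follows from the standard Girsanov argument \cite{Chen}.

\begin{proposition}[A model with the least order of singularity]\label{prop:model}
Let $0<\delta<1$ and
\[
M_\tau=\sqrt d+2\sqrt{\log\big((1+\tau-\tau_T)/\delta\big)} .
\]
For every compactly supported $p_{data}$, the output law $\hat p$ of $\epsilon^M$ satisfies
\[
\TV(\hat p,p_{data})\le\TV(p_T,\cN(0,I_d))+\delta .
\]
\end{proposition}

Thus the model $\epsilon_\theta=M(t)g_\theta$ with $|g_\theta|\le1$ has a bounded target, as CEM does. Its drift is of order $\sqrt{\log\log(1/t)/t}$ instead of $1/t$, and by Theorem \ref{thm:test} this order cannot be lowered.

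\subsection{Distributions generated by bounded networks}
In this subsection $M$ is constant. A measure $\nu$ on a closed cube $Q$, or on $Q=\R^d$, is \emph{doubling} if $0<\nu(B(x,2r))\le C\nu(B(x,r))$ for some $C$ and all $x\in Q$, $r>0$.

\begin{theorem}[Range of bounded noise prediction]\label{thm:doubling}
Let $\nu$ be a probability measure on a closed cube $Q\subset\R^d$. There are a constant $M$ and a law $\hat p\in\cP(M)$ with $\hat p(\,\cdot\mid Q)=\nu$ if and only if $\nu$ is doubling.
\end{theorem}

Doubling measures can be singular. So a bounded network, which misses every submanifold, can still generate a fractal distribution. To measure how singular this can be, let
\[
\cod_d(M)=\sup\{d-\dim_HE:\ E\subset\R^d\text{ Borel},\ \hat p(E)>0\text{ for some }\hat p\in\cP(M)\}.
\]

\begin{theorem}[Sharp codimension]\label{thm:dim}\
\begin{enumerate}
\item[(a)] $\cod_d(M)\le M^2$ for all $d$ and $M$.
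\item[(b)] $\cod_d(M)\to M^2$ as $d\to\infty$, for each $M>0$.
\item[(c)] $\cod_d(M)\ge M^2-C(M\log M)^{2/3}$ for $2\le M\le\sqrt d$, with an absolute constant $C$.
\end{enumerate}
\end{theorem}

In particular, suppose that the root mean square of the output coordinates is bounded by $\rho$, so that $M=\rho\sqrt d$. The least dimension that can be generated is then $(1-\rho^2)_+\,d+o(d)$.

\subsection{Proofs}\label{sec:proofs}
We write $A\asymp B$ when $A/B$ lies between two positive constants. The noise remaining after a finite stopping time $\tau$ is $\sigma_\tau N_\tau$, where $N_\tau=\sigma_\tau^{-1}\int_\tau^\infty\sigma_s\,dW_s$ is standard normal and independent of $\cF_\tau$. We have
\begin{equation}\label{eq:tail}
|Z_\infty-Z_\tau-\sigma_\tau N_\tau|\le\int_\tau^\infty\sigma_sM_s\,ds ,
\end{equation}
and the right side is $2M\sigma_\tau$ when $M$ is constant.

\head{The distance to the submanifold.}
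Fix a compact set $\Omega_0\subset\Omega$. Let $U\supset\Omega_0$ be a bounded open set so small that the nearest point map $\pi$ onto $\Omega$ is defined and $C^2$ near $\overline U$. For $Z_\tau\in\overline U$ write
\[
Z_\tau-\pi(Z_\tau)=\sigma_\tau r_\tau u_\tau,\qquad r_\tau\ge0,\quad|u_\tau|=1,\qquad\beta_\tau=\epsilon_\tau\cdot u_\tau .
\]
We call $\beta_\tau$ the \emph{pull}. Conditions on it are imposed only when $r_\tau>0$. Off $\Omega$, the distance function $D$ satisfies $|\nabla D|=1$ and $\Delta D=(k-1)/D+O(1)$. If $H\in C^2[0,\infty)$ and $H'(0)=0$, then $z\mapsto H(|z-\pi(z)|/\sigma)$ is $C^2$. It\^o's formula gives
\[
dH(r_\tau)=\Big[\frac12H''+\Big(\frac{k-1}{2r_\tau}+\frac{r_\tau}2-\beta_\tau+O(\sigma_\tau)\Big)H'\Big]d\tau+H'\,u_\tau\cdot dW_\tau .
\]
A pull of size $m$ loses to the term $r/2$ once $r$ exceeds about $2m$. We estimate the rate $\Lambda(m)$ at which this barrier is crossed, for two model pulls $b_m$:
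\[
\begin{array}{lll}
\text{Case I (full strength):}&b_m(r)=m,&\Lambda(m)=m^{2k-1}e^{-2m^2};\\[2pt]
\text{Case II (trained):}&b_m(r)=\min\{r,m\},&\Lambda(m)=m^{k-1}e^{-m^2}.
\end{array}
\]
For $A\in\R$ define
\begin{equation}\label{eq:H}
w(r)=r^{k-1}\exp\Big(\frac{r^2}2-2\int_0^r\Big(b_m(s)+\frac Am\Big)ds\Big),\qquad
H_{m,A}(r)=2\int_0^r\!\!\int_0^s\frac{w(v)}{w(s)}\,dv\,ds .
\end{equation}
This function is increasing and $C^2$, with $H_{m,A}'(0)=0$ and $(wH_{m,A}')'=2w$. Hence the drift of $H_{m,A}(r_\tau)$ equals
\begin{equation}\label{eq:drift}
1+\Big(b_m(r_\tau)+\frac Am-\beta_\tau+O(\sigma_\tau)\Big)H_{m,A}'(r_\tau).
\end{equation}
The next lemma is proved in Appendix \ref{app}. We write $\Phi$ for the standard normal distribution function.

\begin{lemma}\label{lem:H}
Fix $k$, $A$ and $x\ge1$, and let $H=H_{m,A}$. For large $m$, with constants independent of $m$:
\begin{enumerate}
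\item[(i)] $H'\asymp H_{m,0}'$ and $H\le CmH'$ on $(0,2m+x]$;
\item[(ii)] $\Lambda(m)H\asymp1$ on $[2m-1,2m+x]$, and $\Lambda(m)H(m)\to0$;
\item[(iii)] $\partial_m\big(\Lambda(m)H_{m,A}(r)\big)\le0$ for $r\le2m-1$;
\item[(iv)] in Case II, $\gamma_k(m)H_{m,0}(2m+x)\to2\Phi(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:escape}
Assume (H1) and $M_\tau\to\infty$, and fix $A\ge0$. The following hold in both cases.
\begin{enumerate}
\item[(a)] Let $\int^\infty\Lambda(M_\tau)d\tau=\infty$ and $|\epsilon_\tau|\le M_\tau$. Suppose that $\beta_\tau\le b_{M_\tau}(r_\tau)+A\sigma_\tau$ whenever $\tau\ge0$ and $Z_\tau\in U$. Then $P(Z_\infty\in\Omega_0)=0$.
\item[(b)] Let $\int^\infty\Lambda(M_\tau)d\tau<\infty$ and $|\epsilon_\tau|\le M_\tau$ for $\tau\ge\tau_0$. Let $\zeta$ be the first time after $\tau_0$ at which $Z_\tau\notin U$ or $r_\tau\ge2M_\tau-1$. Suppose that $\beta_\tau\ge b_{M_\tau}(r_\tau)-A/M_\tau$ on $[\tau_0,\zeta)$. Then $Z_\infty\in\Omega$ on $\{\zeta=\infty\}$. For each $R$, as $\tau_0\to\infty$,
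\[
P(\zeta<\infty\mid\cF_{\tau_0})\to0\quad\text{uniformly on }\{\dist(Z_{\tau_0},\Omega_0)\le R\sigma_{\tau_0}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $m_j=M_{2^{j+2}}$. Since $\Lambda$ is eventually decreasing, $\sum_j2^j\Lambda(m_j)=\infty$. The indices with $m_j>j$ contribute a finite amount, and we discard them. Fix a large remaining $j$ and write $m=m_j$, $H=H_{m,2}$, $\kappa=m^{-3}$. Let $\zeta_j$ be the first time in $[2^j,2^{j+1}]$ at which $Z_\tau\notin U$ or $r_\tau\ge2m+1$. Set $\zeta_j=2^{j+1}$ if there is no such time.

On this interval $\sigma_\tau=o(1/m)$. By \eqref{eq:drift} and Lemma \ref{lem:H}(i), the drift of $H(r_\tau)$ before $\zeta_j$ is at least $1+H'/m\ge1+\kappa H$. So $e^{-\kappa\tau}(1+\kappa H(r_\tau))$ is a submartingale up to $\zeta_j$. For $s\ge2^j$, on the event $\{\zeta_j>s\}$, this gives
\[
E[e^{-\kappa(\zeta_j-s)}\mid\cF_s]\ge q:=\frac1{1+\kappa H(2m+1)}\ge\frac{c\Lambda(m)}\kappa .
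\]
Let $2^j=s_0<s_1<\cdots$ be the points of an independent Poisson process of rate $\kappa$. The last display says that, given $\zeta_j>s_i$, we have $\zeta_j\le s_{i+1}$ with probability at least $q$. Take $J=\lfloor\kappa2^{j-1}\rfloor$. Chebyshev's inequality gives $P(s_J\ge2^{j+1})\le2^{1-j}j^3$. Therefore
\[
P(\zeta_j<2^{j+1}\mid\cF_{2^j})\ge1-e^{-qJ}-2^{1-j}j^3\ge c\min\{1,2^j\Lambda(m_j)\}-2^{1-j}j^3 .
\]
These bounds have infinite sum. By the conditional Borel--Cantelli lemma, almost surely $\zeta_j<2^{j+1}$ for infinitely many $j$.

On $\{Z_\infty\in\Omega_0\}$ the path eventually stays in $U$. Hence $\dist(Z_{\zeta_j},\Omega)\ge(2m_j+1)\sigma_{\zeta_j}$ infinitely often on this event. By (H1), for large $j$,
\[
\int_{\zeta_j}^\infty\sigma_sM_s\,ds\le2m_j\sigma_{\zeta_j}+Cm_je^{-2^{j+1}}\le(2m_j+\tfrac12)\sigma_{\zeta_j}.
\]
So \eqref{eq:tail} gives $P(Z_\infty\in\Omega_0\mid\cF_{\zeta_j})\le P(|N|\ge\frac12)<1$ infinitely often. By L\'evy's zero-one law, these conditional probabilities tend to $1$ almost surely on $\{Z_\infty\in\Omega_0\}$. The event is therefore null.

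(b) On $\{\zeta=\infty\}$ we have $|Z_\tau-\pi(Z_\tau)|\le2M_\tau\sigma_\tau\to0$, which proves the first claim. For large $\tau_0$, the term $O(\sigma_\tau)$ in \eqref{eq:drift} is at most $1/M_\tau$. Put $V_\tau=\Lambda(M_\tau)H_{M_\tau,-A-1}(r_\tau)$. Since $M_\tau$ is nondecreasing and locally Lipschitz, \eqref{eq:drift} and Lemma \ref{lem:H}(iii) show that $V$ has drift at most $\Lambda(M_\tau)$ before $\zeta$. By Lemma \ref{lem:H}(ii), the conditional probability of stopping at $r_\tau=2M_\tau-1$ is at most
\[
C\Big(V_{\tau_0}+\int_{\tau_0}^\infty\Lambda(M_\tau)\,d\tau\Big),
\]
and this tends to $0$ when $r_{\tau_0}\le R$. The probability of leaving $U$ also tends to $0$, because $\sup_{\tau\ge\tau_0}|Z_\tau-Z_{\tau_0}|$ has conditional mean $O(\sigma_{\tau_0}M_{\tau_0})$.
\end{proof}

\head{Proof of Theorem \ref{thm:test}.}
(a) If $M$ is bounded, enlarge it to a function satisfying (H1) that equals $\frac12\sqrt{\log\log(1/t)}$ for small $t$. The integral still diverges, so we may assume $M_\tau\to\infty$. Every network has $\beta_\tau\le M_\tau$. Apply Lemma \ref{lem:escape}(a), Case I, to countably many compact sets covering $\Omega$.

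For (b) and (c), convergence of the integral forces $M_\tau\to\infty$. Draw $Y\sim p_{data}$ independently of the initial point and the noise. Up to a large time $\tau_0$, use $\epsilon_\tau=(Z_\tau-Y)/\sigma_\tau$. Then $d\epsilon_\tau=-\frac12\epsilon_\tau d\tau+dW_\tau$. So, given $Y$, the law of $(Z_{\tau_0}-Y)/\sigma_{\tau_0}$ tends to $\cN(0,I_d)$ in total variation. Once $\tau_0$ is fixed, truncating this first phase at a large level $K$ changes the path law arbitrarily little. It remains to specify a second phase bounded by $M$. Below, $o(1)$ refers to $\tau_0\to\infty$.

(c) Given $Y$, regard $\{Y\}$ as a submanifold of codimension $d$. Use $\epsilon_\tau=M_\tau u_\tau$ on $[\tau_0,\zeta)$, and $0$ afterwards. Lemma \ref{lem:escape}(b) and dominated convergence give $P(Z_\infty=Y)=1-o(1)$. This proves (c), and also (b) when $n=0$.

(b) By convexity and $L^1$ approximation, we may assume that the density is continuous and supported in a compact subset $\Omega_0$ of the domain of a chart $\chi$. Shrink $U$ so that $F=\chi\circ\pi$ is a $C^2$ map into $\R^n$ of rank $n$ near $\overline U$. Use $\epsilon_\tau=M_\tau u_\tau$ on $[\tau_0,\zeta)$, now with respect to $\Omega$, and $0$ afterwards. Lemma \ref{lem:escape}(b) gives $P(\zeta=\infty)=1-o(1)$. We must identify the law of the landing point. We may condition on $Z_{\tau_0}\in U$.

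The map $\pi$ is constant along normals, so $\nabla F(Z_\tau)u_\tau=0$. Put $G_\tau=\nabla F(Z_{\tau\wedge\zeta})$ and
\[
\xi_\tau=F(Z_{\tau_0})+\int_{\tau_0}^\tau\sigma_sG_s\,dW_s+\frac12\int_{\tau_0}^\tau\sigma_s^2\,\Delta F(Z_{s\wedge\zeta})\,ds .
\]
Then $\xi_\infty=\chi(Z_\infty)$ on $\{\zeta=\infty\}$. Let $g_\tau$ be the law of $\xi_\tau+\sigma_\tau G_\tau N$, with $N$ independent of everything else. The measures $g_\tau$ and $g_{\tau+1}$ are the laws of
\[
\xi_\tau+G_\tau\int_\tau^{\tau+1}\sigma_s\,dW_s+\sigma_{\tau+1}G_\tau N
\qquad\text{and}\qquad
\xi_{\tau+1}+\sigma_{\tau+1}G_{\tau+1}N .
\]
Given $\cF_{\tau+1}$, both are Gaussian with covariance comparable to $\sigma_\tau^2I_n$. Their conditional total variation distance is at most $C(|\eta|/\sigma_\tau+|G_{\tau+1}-G_\tau|)$, where
\[
\eta=\int_\tau^{\tau+1}\sigma_s(G_s-G_\tau)\,dW_s+O(\sigma_\tau^2)
\]
is the difference of the means. For $s\in[\tau,\tau+1]$ we have $E|G_s-G_\tau|^2\le C\sigma_\tau^2M_\tau^2$. Thus $\TV(g_\tau,g_{\tau+1})\le C\sigma_\tau M_\tau$, which is summable. Since $g_\tau$ tends weakly to the law of $\xi_\infty$, that law is within $o(1)$ of $g_{\tau_0}$ in total variation.

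Now expand $F(Z_{\tau_0})$ about $Y$. The same comparison of Gaussians shows that $g_{\tau_0}$ is within $o(1)$ of the law of $\chi(Y)+\sqrt2\,\sigma_{\tau_0}\nabla F(Y)N$. By continuity, the density of this vector converges pointwise to the density of $\chi(Y)$. Scheff\'e's lemma completes the proof. \qed

\head{Proof of Proposition \ref{prop:model}.}
Start both the exact and the trained sampler from $p_T$. The exact one then has the forward marginals. By the theorems of Girsanov and Pinsker, the total variation distance between the two path laws up to time $\tau_1$ is at most
\begin{equation}\label{eq:pinsker}
\frac12\Big(\int_{\tau_T}^{\tau_1}E\big(|\epsilon(X_t,t)|-M_\tau\big)_+^2d\tau\Big)^{1/2}
\le\frac12\Big(\int_{\tau_T}^{\tau_1}E\big(|N|-M_\tau\big)_+^2d\tau\Big)^{1/2}.
\end{equation}
The inequality is Jensen's, applied to $\epsilon=E[N\mid X_t]$. Gaussian concentration gives $E(|N|-\sqrt d-y)_+^2\le2e^{-y^2/2}$ for $y\ge0$, so the last integral is at most $2\delta^2$. Let $\tau_1\to\infty$ and add the error in the initial law. \qed

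\head{Proof of Theorem \ref{thm:trained}.}
Take $\Omega_0=\Omega$, and let $U$ be a thin tube around it. Let $z=\pi(z)+Du\in U$ with $|u|=1$. For $y\in\Omega$ we have $|u\cdot(y-\pi(z))|\le C|y-\pi(z)|^2$, and hence
\[
|z-y|^2=D^2+(1+O(D))\,|y-\pi(z)|^2 .
\]
Small balls of radius $\rho$ centered on $\Omega$ have mass $\asymp\rho^n$. So, given $X_0+\sigma N=z$ with $\sigma\le1$, the vector $(X_0-\pi(z))/\sigma$ has bounded second moment. By uniform continuity of the density, as $\sigma,D\to0$ its law approaches the standard normal law on the tangent space at $\pi(z)$, uniformly in $z$. The exact target therefore has the form
\[
\epsilon=ru+e,\qquad|e|\le C,\qquad|e\cdot u|\le C\sigma,\qquad e\to0\ \text{ as }\sigma,D\to0 .
\]
If $|\epsilon|\le M_\tau$, the pull of $\epsilon^M$ is $r+O(\sigma)$. Otherwise $\epsilon^M$ has length $M_\tau$, and its component orthogonal to $u$ has length at most $|e|$. Thus
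\begin{equation}\label{eq:pull}
\min\{r_\tau,M_\tau\}-C\sigma_\tau-\frac{|e|^2}{M_\tau}\le\beta_\tau\le\min\{r_\tau,M_\tau\}+C\sigma_\tau ,
\end{equation}
where the lower bound holds once $M_\tau$ is large.

(a) If $M$ is bounded, the integral diverges and Theorem \ref{thm:test}(a) applies. Otherwise use \eqref{eq:pull} and Lemma \ref{lem:escape}, Case II. In the convergent case, $P(\dist(Z_{\tau_0},\Omega)\le\sigma_{\tau_0})>0$ by Girsanov's theorem, so part (b) of the lemma gives positive mass.

(b) Take $\tau_0=M$. The bound \eqref{eq:pinsker} with $\tau_1=\tau_0$ tends to $0$, and $\dist(X_0+\sigma N,\Omega)\le\sigma|N|$. So $P(r_{\tau_0}\le M)\to1$ for the sampler started from $p_T$. The same holds for the start $\cN(0,I_d)$, which is absolutely continuous with respect to $p_T$. We condition on this event.

Fix $x>1$. Put $H=H_{M,0}$ and $h=H(2M+x)$, and let $\zeta$ be the first time after $\tau_0$ with $r_\tau=2M+x$. Before $\zeta$ the distance to $\Omega$ is uniformly $o(1)$, and $\sigma_\tau=o(1/M)$. Hence \eqref{eq:pull} gives $\beta_\tau=b_M(r_\tau)+o(1/M)$. Applying \eqref{eq:drift} to $H_{M,2}$, we get
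\[
E\int_{\tau_0}^\zeta\Big(1+\frac{H'_{M,2}(r_\tau)}M\Big)d\tau\le H_{M,2}(2M+x)\le Ch .
\]
So $\zeta$ is finite, and Lemma \ref{lem:H}(i) yields
\[
E\int_{\tau_0}^\zeta H'(r_\tau)\,d\tau\le CMh,\qquad E\int_{\tau_0}^\zeta H(r_\tau)\,d\tau\le CM^2h .
\]
For $\lambda>0$ consider the process $e^{-\lambda(\tau-\tau_0)/h}(1+\lambda H(r_\tau)/h)$. It starts at $1+o(1)$ by Lemma \ref{lem:H}(ii). By \eqref{eq:drift}, its drift has absolute value at most $\lambda^2H/h^2+o(1/M)\lambda H'/h$. The expected integral of this bound up to $\zeta$ tends to $0$. Therefore
\[
(1+\lambda)\,Ee^{-\lambda(\zeta-\tau_0)/h}\to1 ,
\]
so $\zeta/h\to\mathrm{Exp}(1)$ in law. If $|N_\zeta|\le x-1$, then \eqref{eq:tail} gives $\sigma_\zeta\le\dist(Z_\infty,\Omega)\le(4M+2x)\sigma_\zeta$. On this event, Lemma \ref{lem:H}(iv) shows that
\[
\gamma_k(M)\log\frac1{\dist(Z_\infty,\Omega)}=\frac{\gamma_k(M)\,\zeta}2+o(1)=(\Phi(x)+o(1))\frac\zeta h+o(1).
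\]
Letting $x\to\infty$ after $M\to\infty$ proves the claim. \qed

\medskip
From now on $M$ is constant, and $Z_j$, $\sigma_j$, $N_j$ refer to integer times $j\ge0$. Let $P$ be the path law of a network bounded by $M$, and $P_0$ that of the zero network. By Girsanov's theorem and H\"older's inequality, for $q>1$, $s<\tau$ and $E\in\cF_\tau$,
\begin{equation}\label{eq:holder}
P(E\mid\cF_s)^{q/(q-1)}\le e^{qM^2(\tau-s)/2}P_0(E\mid\cF_s).
\end{equation}
The same holds with $P$ and $P_0$ exchanged.

\head{Proof of Theorem \ref{thm:doubling}.}
\emph{Necessity.} Fix $x\in Q$. Put $R=2M+2$ and $A_j=\{|Z_j-x|\le L\sigma_j\}$, with $L$ chosen below. By \eqref{eq:holder} and scaling, on $A_j$ the conditional probability that $|Z_{j+1}-x|\le\sigma_{j+1}$ is at least some $c_L>0$, depending only on $L,M,d$. By \eqref{eq:tail}, $|Z_i-x|\le\sigma_i$ and $|N_i|<1$ imply $|Z_\infty-x|<R\sigma_i$. Consequently
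\begin{equation}\label{eq:lower}
\hat p(B(x,R\sigma_J))\ge c\,c_L\,c_1^{J-j}P(A_j),\qquad0\le j\le J,
\end{equation}
where $c_1$ is the constant for $L=1$.

Suppose that $|Z_\infty-x|\le2R\sigma_J$ and that $A_i$ fails for some $i\le J$. Then $|N_i|\ge L':=L-2R-2M$. The vectors $N_i$ have covariances $e^{-|i-i'|/2}I_d$, so their joint covariance matrix has norm at most $5$. Chernoff's bound gives
\[
P\big(|N_i|\ge L'\text{ for all }j<i\le J\big)\le\big(2^{d/2}e^{-L'^2/20}\big)^{J-j}\le(c_1/2)^{J-j}
\]
when $L$ is large. This event is independent of $A_j$. Splitting according to the last $j\le J$ for which $A_j$ holds, if any, we obtain
\[
\hat p(B(x,2R\sigma_J))\le(c_1/2)^{J+1}+\sum_{j=0}^J(c_1/2)^{J-j}P(A_j)\le C\hat p(B(x,R\sigma_J)).
\]
The last step uses \eqref{eq:lower} and $\inf_{x\in Q}P(A_0)>0$. Since $\sigma_{J-1}<2\sigma_J$, iteration gives the doubling inequality for $\hat p$ on all balls centered in $Q$. Each set $B(x,r)\cap Q$ with $x\in Q$ and $r\le\operatorname{diam}Q$ contains a ball of radius comparable to $r$. So the restriction of $\hat p$ to $Q$ is doubling.

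\emph{Sufficiency.} Let $\nu$ be doubling on $Q$. The interior balls just mentioned show that $\partial Q$ has no point of $\nu$-density one, so $\nu(\partial Q)=0$. Let
\[
\mathcal K=\Big\{g\in C(Q):\ g\ge0,\ \int g\,d\nu=1\Big\}.
\]
For $g\in\mathcal K$, extend $g\nu$ to a measure $\nu_g$ on $\R^d$ by repeated reflection in the faces of $Q$. Let $\varphi_\tau$ be the density of $\cN(0,\sigma_\tau^2I_d)$, and put
\[
h_\tau=\nu_g*\varphi_\tau,\qquad\psi_g(y)=E\,\frac{\varphi_{\tau_T}(y-Z_{\tau_T})}{h_{\tau_T}(Z_{\tau_T})}.
\]
Every reflected cube has mass one, so $h_{\tau_T}\asymp1$ uniformly in $g$. Hence the functions $\psi_g$ are uniformly Lipschitz and uniformly bounded above and below on $Q$. The map $g\mapsto\psi_g^{-1}/\int\psi_g^{-1}d\nu$ is thus a continuous map of $\mathcal K$ into a compact subset of itself. By Schauder's theorem it has a fixed point $g$, which is positive.

For this $g$ the measure $\nu_g$ is doubling on $\R^d$. Summing over dyadic annuli around $z$ gives
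\[
\sigma_\tau|\nabla\log h_\tau(z)|\le C+C\sum_{i\ge0}2^ie^{-4^i/2}\,\frac{\nu_g(B(z,2^{i+1}\sigma_\tau))}{\nu_g(B(z,\sigma_\tau))}\le M
\]
for a constant $M$. With the network $-\sigma_\tau\nabla\log h_\tau$, the process \eqref{eq:Z} is the Doob transform of $P_0$ by $h$. From a starting point $z$ its limit has law $\varphi_{\tau_T}(y-z)\nu_g(dy)/h_{\tau_T}(z)$. The output law is therefore $\psi_g\nu_g$, which on $Q$ is a constant multiple of $\nu$. \qed

\head{Proof of Theorem \ref{thm:dim}.}
(a) Suppose that $\dim_HE<s<d-qM^2$ for some $q>1$. For each $j_0$, we can cover $E$ by balls with radii in $\{\sigma_j:j\ge j_0\}$, using at most $\sigma_j^{-s}$ balls of radius $\sigma_j$. Suppose that $Z_\infty$ lies in one of the balls of radius $\sigma_j$ and that $|N_j|\le j$. By \eqref{eq:tail}, $Z_j$ then lies in a fixed set of volume at most $Cj^d\sigma_j^{d-s}$. The densities of $Z_j$ under $P_0$ are uniformly bounded, so \eqref{eq:holder} gives
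\[
\hat p(E)\le\sum_{j\ge j_0}\Big[\big(Cj^d\sigma_j^{d-s-qM^2}\big)^{1-1/q}+P(|N|>j)\Big].
\]
This tends to $0$ as $j_0\to\infty$.

(b) We use a lacunary series, as in the construction of Riesz products. For $l\ge0$ put $\omega_l=2^{l/d}$ and $i(l)=1+(l\bmod d)$. Define
\[
\Psi_\tau(z)=\alpha\sum_{l\ge0}e^{-\sigma_\tau^2\omega_l^2/2}\cos(\omega_lz_{i(l)}),\qquad
\alpha^2=\frac{4M^2\log2}d,\qquad v_\tau=\sigma_\tau\nabla\Psi_\tau(Z_\tau).
\]
It\^o's formula gives $d\Psi_\tau(Z_\tau)=v_\tau\cdot(-\epsilon_\tau d\tau+dW_\tau)$. The frequencies attached to one coordinate form a geometric sequence of ratio $2$. So each coordinate of $\sigma_\tau\nabla\Psi_\tau$ is at most $C\alpha$ in absolute value, and $\sigma_\tau|\nabla\Psi_\tau|\le CM$.

We first show that $|v_\tau|$ is nearly constant. Work under $P_0$ given $\cF_s$, with $s\ge0$ and $\tau\ge s+1$. The coordinates of $Z_\tau$ are independent normals with variance at least $\sigma_s^2/2$. For two frequencies $\omega\ge\omega'$ attached to the same coordinate $y$ of $Z_\tau$,
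\[
E_0[\sin(\omega y)\sin(\omega'y)\mid\cF_s]=\tfrac12\mathbf 1_{\omega=\omega'}+O(e^{-\sigma_s^2\omega^2/16}).
\]
The error terms contribute $O(M^2\sigma_\tau^2/\sigma_s^2)$ to the mean of $|v_\tau|^2$. The main terms form a Riemann sum for $2M^2\int_{\sigma_\tau}^\infty xe^{-x^2}dx$. With absolute constants, we obtain
\[
E_0[|v_\tau|^2\mid\cF_s]=M^2\big(1+O(e^{s-\tau}+1/d)\big),\qquad
\operatorname{Var}_0(|v_\tau|^2\mid\cF_s)=O(M^4/d).
\]
Put $R_\tau=\int_0^\tau\big||v_s|^2-M^2\big|ds$. For $L\ge1$, it follows that $R_{s+L}-R_s\le CM^2+R'$, where $0\le R'\le CM^2L$ and $E_0[R'\mid\cF_s]\le CM^2L/\sqrt d$. Fix $\eta>0$ and $\lambda=(1+2M^2)/\eta$. Taking first $L$ and then $d$ large, we get $E_0[e^{\lambda(R_{s+L}-R_s)}\mid\cF_s]\le e^L$. Hence
\[
P_0(R_\tau>\eta\tau)\le e^{-2M^2\tau},\qquad\tau\in L\mathbb N .
\]
From now on $d$ is fixed and $\tau\in L\mathbb N$.

Use the network $-M\nabla\Psi_\tau/|\nabla\Psi_\tau|$, set to $0$ where the gradient vanishes. By \eqref{eq:holder} with $q=2$ and the Borel--Cantelli lemma, $R_\tau\le\eta\tau$ eventually, $P$-almost surely. We have $M|v|\ge M^2-\big||v|^2-M^2\big|$, and the martingale part of $\Psi_\tau(Z_\tau)$ is $o(\tau)$. So $\Psi_\tau(Z_\tau)\ge(M^2-2\eta)\tau$ eventually. By \eqref{eq:tail} and the gradient bound, $Z_\infty$ lies in
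\[
E_\tau=\{\Psi_\tau\ge(M^2-3\eta)\tau\}
\]
for all large $\tau$.

Under $P_0$, the process $\exp(\Psi_\tau(Z_\tau)-\frac12\int_0^\tau|v_s|^2ds)$ is a martingale, and $\Psi_0$ is bounded. Hence
\[
P_0\big(\Psi_\tau(Z_\tau)\ge(M^2-4\eta)\tau\big)\le C\sigma_\tau^{M^2-9\eta}+e^{-2M^2\tau}.
\]
For large $\tau$ this superlevel set contains the $\sigma_\tau$-neighborhood of $E_\tau$. On any fixed ball the $P_0$-densities of $Z_\tau$ are bounded below. So within that ball $E_\tau$ is covered by $C\sigma_\tau^{M^2-9\eta-d}$ balls of radius $\sigma_\tau$. The set $\liminf E_\tau$ thus carries $\hat p$ and has dimension at most $d-M^2+9\eta$.

(c) We may assume that $M$ is large. Let $k$ be the largest integer with
\[
x:=M-\sqrt k\ge10M^{-1/3}(\log M)^{2/3}.
\]
Then $M^2-C(M\log M)^{2/3}\le k\le d$. It suffices to steer the first $k$ coordinates into a set of dimension at most $1$, so we work in $\R^k$.

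Put $\ell=x^{1/2}k^{1/4}$ and $R=\sqrt k+\ell\le2M$. Let $w$ and $H=H_{M,0}$ be given by \eqref{eq:H}, Case I. On $[\sqrt k,R]$,
\[
(\log w)'(r)\le\frac{(r-\sqrt k)^2}r-2x\le-x .
\]
Restricting $v$ and $s$ in \eqref{eq:H} to the first and last thirds of this interval gives
\[
H(R)-H(\sqrt k)\ge2(\ell/3)^2e^{x\ell/3}\ge M^7 .
\]

From time $0$ on, pull with full strength toward a current target $y$, and put $r_\tau=|Z_\tau-y|/\sigma_\tau$. At time $0$, and whenever $r_\tau$ reaches $R$, choose as the new target a nearest point of $\sigma_{\lceil\tau\rceil}\mathbb Z^k$. This resets $r_\tau$ to at most $\sqrt k$. For a point target, \eqref{eq:drift} has no error term. So between resets $H(r_\tau)$ has drift $1$ and a bounded diffusion coefficient, while each reset lowers it by at least $M^7$. Since $H\ge0$, the strong law for martingales shows that, for all large $j$, at most $\vartheta j$ resets occur by time $j$, where $\vartheta=2M^{-7}$.

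The rounded times of these resets can be chosen in at most $(C/\vartheta)^{\vartheta j}$ ways. Given its rounded time and the previous target, each new target has at most $(CM)^k$ possible values. For each of the countably many first targets, the target at time $j$ thus lies in a fixed set of at most
\[
\exp(C\vartheta jM^2\log M)\le\sigma_j^{-1}
\]
points. By \eqref{eq:tail}, $Z_\infty$ is within $j\sigma_j$ of this set for all large $j$. Hence $Z_\infty$ lies almost surely in a fixed set of Hausdorff dimension at most $1$. \qed

\section{Examples}

\noindent\textbf{Iterated logarithms.} Let
\[
M(t)^2=\kappa\log\log(1/t)+\kappa'\log\log\log(1/t)
\]
for small $t$, with $\kappa>0$. Evaluating the two integrals gives the following conditions.
\begin{center}
\begin{tabular}{ll}
\toprule
Some network approximates $p_{data}$ (Theorem \ref{thm:test})&$\kappa>\frac12$, or $\kappa=\frac12$ and $\kappa'>\frac{2k+1}4$\\[3pt]
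The trained network can reach $\Omega$ (Theorem \ref{thm:trained})&$\kappa>1$, or $\kappa=1$ and $\kappa'>\frac{k+1}2$\\
\bottomrule
\end{tabular}
\end{center}
Take data as in Theorem \ref{thm:trained}, $\kappa=\frac34$ and $\delta>0$. For large $K$, the networks bounded by $\max\{M,K\}$ include one whose total variation error is at most $\delta$. The minimizer of the score matching loss in the same class has error exactly $1$.

\head{A single point.} Let $p_{data}=\delta_0$, so that the exact target is $Z_\tau/\sigma_\tau$. At a fixed point it grows like $t^{-1/2}$, as found in \cite{LWB}. Along the exact stochastic sampler it is an Ornstein--Uhlenbeck process in $\tau$, whose peaks have size $\sqrt{2\log\log(1/t)}$. The trained network needs $1/\sqrt2$ of this size, and the best network needs one half.

For the deterministic probability flow $dZ_\tau=-\frac12\sigma_\tau\epsilon_\tau d\tau$, the same target is constant along each path. The growth required by Theorem \ref{thm:test} is thus a cost of injecting noise up to time $0$. Our results make no claim about deterministic samplers, or about samplers that finish with a deterministic denoising step.

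\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:H}}\label{app}
On $[0,2m+x]$ the parameter $A$ changes $w$ by a bounded factor. This proves the first claim of (i), and lets us take $A=0$ in the rest of (i) and in (ii).

For $r\ge m$ we have $w(r)=r^{k-1}e^{(r-2m)^2/2}e^{-2m^2}$ in Case I. The same formula holds in Case II with $e^{-m^2}$ in place of $e^{-2m^2}$. For $r\le m$,
\[
r^{k-1}e^{-2mr}\le w(r)\le r^{k-1}e^{-3mr/2}\quad\text{(Case I)},\qquad
w(r)=r^{k-1}e^{-r^2/2}\quad\text{(Case II)}.
\]
Uniformly for $s\in[m,2m+x]$, it follows that $\int_0^sw\asymp m^{-k}$ in Case I, and that $\int_0^sw\to2^{k/2-1}\Gamma(k/2)$ in Case II. In both cases,
\begin{equation}\label{eq:Hprime}
H'(s)=\frac2{w(s)}\int_0^sw\asymp\Lambda(m)^{-1}e^{-(s-2m)^2/2},\qquad m\le s\le2m+x .
\end{equation}
For $s\le m$ we have $H'(s)=2s\int_0^1y^{k-1}e^{E(s,y)}dy$, where
\[
E=2m(1-y)s-\tfrac12(1-y^2)s^2\quad\text{(Case I)},\qquad E=\tfrac12(1-y^2)s^2\quad\text{(Case II)}.
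\]
Both exponents are nondecreasing in $s\in[0,m]$, so $H'$ increases there. With \eqref{eq:Hprime}, this gives $H'(s)\le CH'(r)$ for $s\le r\le2m+x$, and (i) follows. It also gives $\Lambda(m)H(m)\le Cme^{-m^2/2}$. Integrating \eqref{eq:Hprime} now proves (ii). In Case II, keeping the constants and using dominated convergence,
\[
H(2m+x)\sim2^{k/2}\Gamma(k/2)(2m)^{1-k}e^{m^2}\sqrt{2\pi}\,\Phi(x)=\frac{2\Phi(x)}{\gamma_k(m)},
\]
which is (iv).

For (iii), let $A$ be arbitrary and $0<v\le s\le r\le2m-1$. Then
\[
\partial_m\log\frac{w(v)}{w(s)}=2\int_v^s\Big(\partial_mb_m(y)-\frac A{m^2}\Big)dy .
\]
This is at most $4m-2+4|A|/m$ in Case I, and at most $2m-2+4|A|/m$ in Case II. The corresponding values of $-\partial_m\log\Lambda(m)$ are $4m-(2k-1)/m$ and $2m-(k-1)/m$. For large $m$ we conclude that $\partial_m\big(\Lambda(m)w(v)/w(s)\big)\le0$. Integrating in $v$ and $s$ proves (iii). \qed

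\end{document}
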